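# The Exact Price of Unknown Means in Fixed-Budget Hypothesis Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hypothesis best arm identification* (HBAI; Kato, 2023), one of $K$ Gaussian arms with known variances is conjectured to be the best, and a fixed budget is spent on confirming the conjecture. At each instance, consider the largest power attainable by a level-$\alpha$ adaptive experiment with $T$ rounds that is designed for that instance. We ask how many rounds a single experiment needs to reach this power at every instance where it is at least $1/2$. With equal variances, the answer is
$$(1+o(1))\Big(2+\frac{\log\log K}{\log(1/\alpha)}\Big)T$$
as $K\to\infty$, $\alpha\to0$ and $T/K\to\infty$, at any relative rates. The comparison is between finite-sample probabilities, and a simple elimination strategy attains the bound. For arbitrary variances, the upper bound holds with $3$ in place of $2$. When $K=o(\log(1/\alpha))$, the factor $2+o(1)$ suffices for all variances and every convex alternative. At a fixed level, one strategy attains the optimal error exponent at every instance of HBAI. Among one-sided alternatives, such a strategy exists if and only if the alternative is convex.

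## 1 Introduction

A central question in fixed-budget best arm identification (BAI) is whether one experiment can perform, at every instance, as well as an experiment designed for that instance. For two Gaussian arms, the Neyman allocation does. For three or more arms no strategy does, and the loss grows at least like $\log K$.

Kato (2023) studies how prior information changes this picture, and proposes HBAI. A new drug or advertisement is named in advance, and the experiment should establish, with the largest possible power, that it beats all the others. That paper analyzes HBAI for allocations that asymptotically ignore the means.

We study HBAI over all adaptive strategies and determine what it costs not to know the means. Unless $\log\log K$ is comparable to $\log(1/\alpha)$ or larger, the cost with many arms of equal variance is a doubling of the budget.

## 2 Problem Setting

**Potential outcomes.** Arm $a\in[K]$ yields independent $\mathcal N(\mu_a,\sigma_a^2)$ outcomes. The variances are known and $\mu\in\mathbb R^K$ is unknown. Arm $1$ is the conjectured best arm, and the others are *challengers*. Let $\Delta_a=\mu_1-\mu_a$. The alternative is $\mathcal C=\{\mu:\Delta_a>0\text{ for all }a\ge2\}$, and the null hypothesis is its complement.

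**Strategy.** A strategy $\pi$ with budget $T$ draws at most $T$ outcomes, choosing arms adaptively and possibly at random. It then decides whether to reject the null. Let $N=(N_a)_{a\in[K]}$ be its final sample counts. The strategy has *level* $\alpha$ if $\mathbb P_\lambda(\text{reject})\le\alpha$ for all $\lambda\notin\mathcal C$. This requirement takes the place of consistency in Kato (2023).

**Probability of failure.** For $\mu\in\mathcal C$, let $\beta^\pi(\mu)=\mathbb P_\mu(\text{no rejection})$ and
$$\beta_T^*(\mu)=\inf\{\beta^\pi(\mu):\pi\text{ has level }\alpha\text{ and budget }T\}.$$
Both the allocation and the decision in this infimum may be tuned to $\mu$.

**Definition 2.1 (Uniform budget).** A level-$\alpha$ strategy $\pi$ *matches budget $T$* if $\beta^\pi(\mu)\le\beta^*_T(\mu)$ for every $\mu\in\mathcal C$ with $\beta_T^*(\mu)\le1/2$. Let $U(T)$ be the smallest budget of such a strategy.

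**Continuous time.** We describe our strategies as observing paths $X_a(s)=\mu_as+\sigma_aW_a(s)$, where the $W_a$ are independent standard Brownian motions. The *duration* is the total time observed over all arms. A strategy of duration at most $s$ can be run in at most $s+K$ rounds. To do so, draw an outcome whenever an arm's clock enters a new unit interval, and fill in that interval with an independent Brownian bridge.

We may also declare $T$ rounds to be one unit of time. This divides the counts by $T$ and multiplies the means by $\sqrt T$.

**Notation.** Let $\Phi$ be the standard normal distribution function and $\mathcal W$ the closed probability simplex. Put
$$L=\log\frac1\alpha,\qquad z_0=\sqrt{2L}-2,\qquad \gamma=\frac{\log\log K}{L},\qquad \rho_a=\frac{\sigma_a}{\sigma_1+\sigma_a}.$$
The extremes $\rho_{\min},\rho_{\max},\sigma_{\min}$ are taken over challengers, and $\omega=\rho_{\max}-\rho_{\min}\in[0,1)$. For $n\in\mathbb R_+^K$, let $\|e\|_n^2=\sum_an_ae_a^2/\sigma_a^2$ and $\|e\|_\infty=\max_a|e_a|/\sigma_a$. Define
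$$\psi(x,n)=\inf_{\lambda\notin\mathcal C}\|x-\lambda\|_n,\qquad \Psi(x)=\max_{w\in\mathcal W}\psi(x,w),\qquad d(x)=\inf_{\lambda\notin\mathcal C}\|x-\lambda\|_\infty .$$
In HBAI, with $\Omega_a(n)=\sigma_1^2/n_1+\sigma_a^2/n_a$ and $\mu\in\mathcal C$,
$$\psi(\mu,n)=\min_{a\ge2}\frac{\Delta_a}{\sqrt{\Omega_a(n)}},\qquad d(\mu)=\min_{a\ge2}\frac{\Delta_a}{\sigma_1+\sigma_a}.$$

**Table 1.** The factor lost by not knowing the means.

| Source | Task | Benchmark | Metric | Factor |
|---|---|---|---|---|
| Kaufmann et al. (2016) | BAI, $K=2$ | consistent strategies | exponent | $1$ |
| Goldberger (2026) | BAI, $K\ge3$ | static oracle | exponent | $\ge1+\frac18\log K$ |
| Kato (2023) | HBAI, equal gaps | invariant strategies | exponent | $1$ |
| Theorem 6.3 | HBAI, fixed $\alpha$ | all level-$\alpha$ strategies | exponent | $1$ |
| Corollary 4.4 | HBAI, equal variances | all level-$\alpha$ strategies | probability | $(1+o(1))(2+\gamma)$ |

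## 3 Open Questions about Optimal Strategies in HBAI

### 3.1 Impossibility Results for Identification

The best static allocation for a known instance has error exponent $\Psi(\mu)^2/2$ (Glynn and Juneja, 2004). No BAI strategy attains this at every instance when $K$ is large (Carpentier and Locatelli, 2016; Ariu et al., 2021; Degenne, 2023). Goldberger (2026) proves the same for every $K\ge3$. Thus BAI has no *complexity*, meaning an exponent that bounds all strategies and is attained everywhere by one of them.

### 3.2 Asymptotically Invariant Strategies

Kato (2023) considers consistent strategies whose limiting allocation does not depend on the means. When all gaps equal $\Delta$, their exponent is at most
$$\frac{\Delta^2}{2\big(\sigma_1+(\sum_{a\ge2}\sigma_a^2)^{1/2}\big)^2}.\tag{1}$$
The H-GNA-EBA strategy of that paper attains (1) when the conjecture is correct. This leaves adaptive allocations and unequal gaps unresolved.

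### 3.3 Open Questions

The first question below is Open question 1 of Kato (2023), asked for HBAI. The second is its finite-sample form.

**Open question 1.** Does HBAI have a complexity over all adaptive strategies?

**Open question 2.** Can one strategy be most powerful at every instance? If not, how large is $U(T)/T$?

## 4 Main Results: Matching the Optimal Power with a Sharp Constant

This section addresses Open question 2. Section 6 answers Open question 1.

### 4.1 Instance-wise Lower Bound

**Theorem 4.1.** *Let $\mathcal C$ be any proper subset of $\mathbb R^K$, and suppose that $\beta^*_T(\mu)=\Phi(-b)$ with $b\ge0$. Then $\sqrt T\,\Psi(x)\ge z_0$ whenever $\|x-\mu\|_\infty\le b/\sqrt T$.*

*In HBAI with $z_0>0$, there is consequently $t\in(0,\infty)^K$ with $\sum_at_a\le T$, $t_1\le(1-\rho_{\min})T$, and*
$$\Delta_a\ \ge\ b\,\frac{\sigma_1+\sigma_a}{\sqrt T}+z_0\sqrt{\Omega_a(t)}\qquad\text{for all }a\ge2.\tag{2}$$

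The proof is in Section 5. The two terms in (2) use the budget differently. The term for the level shares $T$ among all arms. The term for the power gives each comparison the whole budget.

### 4.2 The SCE Strategy

Let $K\ge3$ and $\varepsilon\in(0,1)$, and let $T$ rounds be one unit of time. Put
$$q=1+\varepsilon,\qquad n_1=q^5(1-\rho_{\min}),\qquad S=q\big(q^5(1+\gamma)+\varepsilon\big)+\rho_{\max},$$
$$h_a(s)=\sqrt{2Lq^3\Big(\frac{\sigma_1^2}{n_1}+\frac{(1+\gamma)\sigma_a^2}{s}\Big)} .$$
The *successive challenger elimination* (SCE) strategy is as follows.

**Allocation rule.** Observe arm $1$ for time $n_1$. Then take the challengers one at a time, observing arm $a$ until
$$\tau_a=\inf\Big\{s\ge\frac\varepsilon K:\ \frac{X_1(n_1)}{n_1}-\frac{X_a(s)}s\ge h_a(s)\Big\}.$$
Stop if the total time spent on challengers reaches $S$.

**Decision rule.** Reject if and only if $\sum_{a\ge2}\tau_a\le S$.

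### 4.3 Probability of Failure of the SCE Strategy

**Theorem 4.2.** *For each $\varepsilon\in(0,1)$ there is $\alpha_0>0$, depending only on $\varepsilon$, with the following property. For all $\alpha\le\alpha_0$, $K\ge3$, $T\ge1$ and all variances, SCE has level $\alpha$ and matches budget $T$. Hence*
$$U(T)\le(1+\varepsilon)^7(2+\gamma+\omega)\,T+K .$$

The proof is in Appendix B.

### 4.4 Optimality

**Theorem 4.3.** *For each $\varepsilon\in(0,1/10)$ and $B<\infty$ there are $\alpha_0>0$ and $K_0$ such that, whenever $\alpha\le\alpha_0$, $T>K\ge K_0$ and $\sigma_1\le B\sigma_{\min}$,*
$$U(T)\ge(1-6\varepsilon)(2+\gamma)(T-K).$$

The proof is in Appendix C.

**Corollary 4.4 (Exact price).** *Let $K\to\infty$, $\alpha\to0$ and $T/K\to\infty$, with $\sigma_1/\sigma_{\min}$ bounded. If the challengers have a common variance, then*
$$\frac{U(T)}T=(1+o(1))\Big(2+\frac{\log\log K}{\log(1/\alpha)}\Big).$$
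*The same holds for unequal challenger variances if $\gamma\to\infty$ or $K=o(L)$.*

*Proof.* Theorem 4.3 gives the lower bound. Theorem 4.2 gives the upper bound when $\omega=0$ or $\gamma\to\infty$. Theorem 6.2 below gives it when $K=o(L)$. ∎

For $K=2$, the Neyman allocation with a $z$-test fails with probability $\Phi(\Phi^{-1}(1-\alpha)-d(\mu)\sqrt T)$. This is optimal by Lemma 5.1, so $U(T)\le T+2$. A third arm already makes the price exceed one.

**Theorem 4.5.** *Fix $K\ge3$ and the variances. There is $c>0$ such that $U(T)\ge(1+c)(T-K)$ for all sufficiently small $\alpha$ and all $T>K$.*

The proof is in Appendix E.

### 4.5 Discussion

**Comparison with identification.** At exponentially small levels, with $K$ fixed and $T\to\infty$, the price in HBAI is at most $2$ for every $K$ (Theorem 6.2). In BAI it is unbounded in $K$, even against the weaker static benchmark.

**The benchmark.** The infimum $\beta_T^*$ includes tests that reject when two batches of data disagree. SCE matches these tests without using such a device. The proofs of Theorems 4.3 and 4.5 do use them as competitors, at instances where $\beta_T^*$ is very small.

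## 5 Intuition behind the Lower Bounds and the Proof of Theorem 4.1

### 5.1 Where the Price Comes From

Suppose that many easy challengers together take time $T$ to dismiss, and that one hard challenger is hidden among them.

A strategy tuned to this instance knows which arm is hard. If that arm looks threatening, the strategy spends all of $T$ comparing it with arm 1. A single strategy must also succeed when no hard arm is present, so it may spend $T$ on the easy arms before it finds the hard one. It then needs another $T$.

If the easy gaps lie on about $\log K$ different scales, the single strategy must also divide $\alpha$ among these scales. This replaces $L$ by $L+\log\log K$ and costs a further $\gamma T$.

### 5.2 Two Change-of-Measure Lemmas

**Lemma 5.1.** *Fix a strategy and mean vectors $\nu,\nu'$. If $\|\nu-\nu'\|_N\le v$ on an event $A$, then*
$$\mathbb P_{\nu'}(A)\ge\Phi\big(\Phi^{-1}(\mathbb P_\nu(A))-v\big).$$

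*Proof.* Let $Q$ be the running value of $\|\nu-\nu'\|_N^2$. Halt just before any round that would make $Q>v^2$. This does not affect $A$. At the end, add an artificial observation with law $\mathcal N(0,1)$ under $\nu$ and $\mathcal N(\sqrt{v^2-Q},1)$ under $\nu'$.

The log-likelihood ratio of $\nu'$ to $\nu$ is now $M-v^2/2$. Under $\nu$, the variable $M$ is a sum of boundedly many conditionally centered Gaussian increments whose predictable variances add up to $v^2$. The process $\exp(i\theta M_t+\theta^2Q_t/2)$ is a martingale, so $M\sim\mathcal N(0,v^2)$. The Neyman–Pearson lemma gives the claim. ∎

In particular, $\beta_T^*(\mu)>0$ for every $\mu$.

**Lemma 5.2.** *Suppose that a strategy has level $\alpha$ and that its counts always lie in a compact convex set $\mathcal S\subset\mathbb R_+^K$. If $\mathbb P_x(\text{reject})\ge2/5$, then $\max_{n\in\mathcal S}\psi(x,n)\ge\sqrt{2L}-2$.*

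*Proof.* Take $G>\max_{\mathcal S}\psi(x,\cdot)^2$. Finitely many of the open sets $\{n:\|x-\lambda\|_n^2<G\}$, $\lambda\notin\mathcal C$, cover $\mathcal S$. By the minimax theorem, some finitely supported law $p$ on the null satisfies $\mathbb E_p\|x-\lambda\|_n^2\le G$ for all $n\in\mathcal S$. Under $x$,
$$\mathbb E_p\log\frac{d\mathbb P_x}{d\mathbb P_\lambda}=M+\tfrac12\mathbb E_p\|x-\lambda\|_N^2\le M+\frac G2 ,$$
where $M$ is the final value of a centered martingale with $\mathbb E_xM^2=\mathbb E_x\|x-\mathbb E_p\lambda\|_N^2\le G$. Jensen's and Chebyshev's inequalities give
$$\alpha\ge\mathbb E_x\big[\mathbb 1[\text{reject}]\,e^{-M-G/2}\big]\ge\Big(\frac25-\frac14\Big)e^{-2\sqrt G-G/2}\ge e^{-(\sqrt G+2)^2/2}.$$
Hence $\sqrt G\ge\sqrt{2L}-2$. ∎

### 5.3 Proof of Theorem 4.1

Take a level-$\alpha$ strategy with budget $T$ and $\beta^\pi(\mu)\le\Phi(-b+1/5)$. By Lemma 5.1, it rejects under $x$ with probability at least $\Phi(-1/5)>2/5$. Lemma 5.2 with $\mathcal S=\{n\ge0:\sum_an_a\le T\}$ gives the first claim.

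In HBAI, take $x_1=\mu_1-b\sigma_1/\sqrt T$ and $x_a=\mu_a+b\sigma_a/\sqrt T$. This yields some $t$ satisfying (2) with $\sum_a t_a\le T$.

Write (2) as $\Omega_a(t)\le c_a$, and choose $t$ to minimize $\sum_at_a$ under these constraints. Then $t_a=\sigma_a^2/(c_a-\sigma_1^2/t_1)$ for $a\ge2$. The resulting function of $t_1$ tends to infinity at both ends of its domain. Its derivative therefore vanishes at the minimum, which gives
$$\Big(\frac{t_1}{\sigma_1}\Big)^2=\sum_{a\ge2}\Big(\frac{t_a}{\sigma_a}\Big)^2.\tag{3}$$
Hence $t_1/\sigma_1\le(T-t_1)/\sigma_{\min}$, that is, $t_1\le(1-\rho_{\min})T$. ∎

## 6 Convex Hypotheses

Now let $\mathcal C$ be any nonempty, open, proper subset of $\mathbb R^K$. Convex examples include HBAI, the claim that a given set consists of the top arms, and the claim that a given ranking is correct.

For convex $\mathcal C$ and parameters $T_1,T_2,h>0$, put
$$k=\Big\lfloor\frac{T_1+T_2}h\Big\rfloor+K,\qquad \zeta=\frac{\sqrt{2L}+\sqrt k}{\sqrt{T_1}},\qquad D=\{x:\Psi(x)\ge\zeta\}.$$
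The set $D$ is closed and convex (Appendix D).

The *two-clock strategy* keeps, for each arm, one fully observed block of length $h$. Let $x$ be the vector of current block means. The strategy selects weights $w\in\mathcal W$ and one of two clocks.

- If $x\in D$, it takes $w$ with $\psi(x,w)\ge\zeta$ and runs clock 1.
- If $x\notin D$, it takes $g$ with $\sum_a\sigma_a|g_a|=1$ and $g\cdot(y-x)\ge0$ for all $y\in D$. It sets $w_a=\sigma_a|g_a|$ and runs clock 2.

While a clock runs, the block of arm $a$ is used up at rate $w_a$. An exhausted block is replaced by a fresh one, and $x$ is updated. The strategy stops when clock 1 reaches $T_1$ or clock 2 reaches $T_2$. It rejects in the first case only.

**Proposition 6.1.** *The two-clock strategy has level $\alpha$ and duration at most $T_1+T_2+Kh$. If $\delta\ge0$ and $\{y:\|y-\mu\|_\infty\le\delta\}\subset D$, it fails under $\mu$ with probability at most*
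$$\exp\big(-(\delta\sqrt{T_2}-\sqrt k)_+^2/2\big).$$
*One may take $\delta=d(\mu)-\sqrt K\zeta$ whenever this is nonnegative.*

**Theorem 6.2.** *Let $\mathcal C$ be convex, $\varepsilon\in(0,1]$ and $L\ge200K/\varepsilon^3$. Then $U(T)\le(2+4\varepsilon)T+K$ for all $T$ and all variances.*

Call $\mathcal C$ *one-sided* if $\mathcal C+\mathbb R_+^K\subset\mathcal C$ after reversing the signs of some coordinates.

**Theorem 6.3 (Existence of a complexity).** *Let the levels satisfy $\alpha_T\le1/2$ and $\log(1/\alpha_T)=o(T)$. Consider sequences of strategies $\pi_T$ with level $\alpha_T$ and budget $T$.*

1. *Every sequence satisfies $\limsup_T-\frac1T\log\beta^{\pi_T}(\mu)\le d(\mu)^2/2$ for all $\mu\in\mathcal C$.*
2. *If $\mathcal C$ is convex, one sequence satisfies $\lim_T-\frac1T\log\beta^{\pi_T}(\mu)=d(\mu)^2/2$ for all $\mu\in\mathcal C$.*
3. *If $\mathcal C$ is one-sided and one sequence attains $\lim_T-\frac1T\log\beta_T^*(\mu)$ at every $\mu\in\mathcal C$, then $\mathcal C$ is convex.*

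The proofs are in Appendix D. The complexity of HBAI is therefore
$$\min_{a\ge2}\frac{\Delta_a^2}{2(\sigma_1+\sigma_a)^2},$$
the two-armed Neyman exponent of the hardest comparison. With equal gaps and variances, it exceeds (1) by the factor $(1+\sqrt{K-1})^2/4$. The opposite claim, that some challenger beats arm 1, is one-sided but not convex for $K\ge3$. It has no complexity.

## 7 Conclusion

Confirming a conjectured best arm has a complexity at any fixed level, for any number of arms. Matching the optimal power itself costs the factor $2+\log\log K/\log(1/\alpha)$ in the regimes of Corollary 4.4.

Some cases remain open. For unequal challenger variances outside those regimes, our bounds on $U(T)/T$ differ to leading order by $\omega<1$. For fixed $K\ge3$ and $\alpha\to0$, we locate the price in $(1,2]$ but do not determine it. The sharp constants require small $\alpha$, and all results assume known variances.

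## A Related Work

**Testing a conjectured best arm.** Laska and Meisner (1989) study this hypothesis with fixed sample sizes. Kato et al. (2023) extend HBAI to more general distributions with small gaps. Adusumilli (2023) derives optimal tests after a given sequential experiment, whereas $\beta_T^*$ also optimizes the experiment.

**Active testing.** When $\alpha\to0$ and the failure probability is moderate, the relevant quantity is $\Psi$. See Chernoff (1959), Garivier and Kaufmann (2016), and, for a fixed horizon and finitely many hypotheses, Kartik et al. (2019). Lemma 5.2 is a dimension-free version of the minimax converse used in that literature. Karnin (2016) and Kaufmann et al. (2018) study related verification problems with fixed confidence.

**The iterated logarithm.** A $\log\log K$ term appears in fixed-confidence BAI, up to constant factors (Chen and Li, 2015; Chen et al., 2017; Aronow et al., 2026). Step 3 of Appendix C uses the idea of disjoint ranges of sample sizes from that work, which goes back to Farrell (1964). Our level calculation uses the standard geometric peeling of Darling and Robbins (1967).

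**Delayed use of samples.** Storing a block before deciding how to use it is due to Komiyama et al. (2022). Komiyama et al. (2025) show that a one-shot minimax rate for BAI, defined for a chosen difficulty measure, is attainable within a factor of two. The two-clock strategy is in the same spirit. Here the convexity of $D$ lets one allocation rule serve every alternative against its own optimum, and Theorem 4.3 shows that the factor two cannot be reduced uniformly in $K$.

**Other tools.** Lemma 5.1 is a form of adaptive composition for Gaussian experiments (Smith and Thakurta, 2022). Equation (3) is the balance condition of Chen et al. (2000) and Glynn and Juneja (2004).

## B Proof of Theorem 4.2

We use $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, and two further facts. Integrating the normal density over $[b,b+1]$ shows that
$$2e^{-(b+3)^2/2}\le\Phi(-b)\qquad(b\ge0).\tag{4}$$
If $\tau$ is the time at which a unit-variance Brownian motion with drift $v>0$ first reaches $y\ge0$, then
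$$\mathbb Ee^{\theta\tau}=\exp\big\{y\big(v-\sqrt{v^2-2\theta}\big)\big\}\qquad(0\le\theta\le v^2/2).\tag{5}$$

**Budget.** The duration is at most $n_1+S\le q^7(2+\gamma+\omega)$.

**Level.** Suppose that $\lambda_a\ge\lambda_1$. Rejection requires $\tau_a\le S$. Put $V_1=\sigma_1^2/n_1$ and $V=V_1+\sigma_a^2/s$. Comparing covariances shows that
$$\sigma_1W_1(n_1)/n_1-\sigma_aW_a(s)/s$$
is a standard Brownian motion in the variable $V$. On an interval $[v,qv]$, it exceeds $y\sqrt V$ somewhere with probability at most $e^{-y^2/(2q)}$.

As $s$ ranges over $[\varepsilon/K,S]$, the variable $V$ ranges over an interval whose endpoints have ratio at most $SK/\varepsilon$. Always $h_a^2\ge2Lq^3V$. If $V\ge qV_1/\varepsilon$, then $V-V_1\ge V/q$, and so $h_a^2\ge2Lq^2(1+\gamma)V$.

Cover the two ranges by intervals $[v,qv]$ and use $e^{-L\gamma}=1/\log K$. The rejection probability is at most
$$\alpha^q\Big(\lceil\log_q(q/\varepsilon)\rceil+\frac{\lceil\log_q(SK/\varepsilon)\rceil}{\log K}\Big).$$
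For $L\ge1$, the bracket is bounded by a constant depending only on $\varepsilon$. The level is therefore at most $\alpha$ when $\alpha$ is small.

**Power.** Let $\beta^*_T(\mu)=\Phi(-b)$ with $b\ge0$. Take $t$ from Theorem 4.1, so that $\sum_at_a\le1$ in the present units. Put
$$g=\tfrac12\big(z_0-\sqrt{2L}/q\big),\qquad u_a=\max\{q^5(1+\gamma)t_a,\ \varepsilon/K\}.$$
Then $g\to\infty$ as $\alpha\to0$, and $S\ge q\sum_{a\ge2}u_a+\rho_{\max}$.

Since $n_1\ge q^5t_1$, we have $h_a(s)\le\sqrt{2L\,\Omega_a(t)}/q$ for $s\ge u_a$. Also, $\sqrt{\Omega_a(t)}$ is at least $\sigma_a/\sqrt{t_a}$, and at least $\sigma_1+\sigma_a$ by Cauchy–Schwarz. Thus (2) gives
$$\Delta_a-h_a(s)\ge(b+g)(\sigma_1+\sigma_a)+g\sigma_a/\sqrt{t_a}\qquad(s\ge u_a).$$
Let $\xi=W_1(n_1)/n_1$, and define
$$Y_a=\frac{b+g+(1-\rho_a)\xi}{\rho_a},\qquad Y=\min_{a\ge2}Y_a,\qquad v_a=Y+\frac g{\sqrt{t_a}} .$$
It follows that $\tau_a\le\tau_a':=\inf\{s\ge u_a:W_a(s)\le v_as\}$.

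Condition on $\xi$, and suppose that $Y>0$. The $\tau_a'$ are then independent. Let $\eta_a=v_a-\sqrt{v_a^2-Y^2}$, so that $\eta_a\le Y^2/v_a\le v_a$. By (5) and the Markov property at time $u_a$,
$$\begin{aligned}
\mathbb Ee^{Y^2(\tau_a'-u_a)/2}&=\mathbb Ee^{\eta_a(W_a(u_a)-v_au_a)_+}\\
&\le1+\eta_a\int_0^\infty e^{\eta_ay-(v_au_a+y)^2/(2u_a)}\,dy\\
&\le1+Y^2u_a\sqrt{\frac\pi2}\;\frac{e^{-v_a^2u_a/2}}{v_a\sqrt{u_a}} .
\end{aligned}$$
Since $v_a\sqrt{u_a}\ge g$, this is at most $e^{\varepsilon Y^2u_a/2}$ once $g$ is large in terms of $\varepsilon$. Failure implies $\sum_a(\tau'_a-u_a)>\varepsilon\sum_au_a+\rho_{\max}$. Markov's inequality gives
$$\mathbb P_\mu(\text{failure}\mid\xi)\le e^{-\rho_{\max}Y_+^2/2}.$$
This bound also holds trivially when $Y\le0$.

For $Z\sim\mathcal N(m,v)$ with $m\ge0$, we have $\mathbb Ee^{-Z_+^2/2}\le e^{-m^2/(2(1+v))}$. This follows from $-Z_+^2/2\le\theta^2/2-\theta Z$ with $\theta=m/(1+v)$. Taking $Z=\sqrt{\rho_{\max}}\,Y_a$ gives
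$$\mathbb Ee^{-\rho_{\max}(Y_a)_+^2/2}\le\exp\Big(-\frac{(b+g)^2}{2\{\rho_a^2/\rho_{\max}+(1-\rho_a)^2/n_1\}}\Big)\le e^{-(b+g)^2/2},$$
because $\rho_{\max}\ge\rho_a$ and $n_1\ge1-\rho_a$.

Finally, $Y_a$ is affine in $1/\rho_a$, so the minimum $Y$ is attained at $\rho_{\min}$ or $\rho_{\max}$. The failure probability is thus at most $2e^{-(b+g)^2/2}$. By (4), this is at most $\Phi(-b)$ when $g\ge3$. ∎

## C Proof of Theorem 4.3

Let $T-K$ rounds be one unit of time, so that every continuous-time strategy of duration $1$ has budget $T$. Below, $o(1)$ refers to $K\to\infty$ and $\alpha\to0$ with $\varepsilon$ and $B$ fixed, uniformly in everything else.

Put $\eta=\varepsilon/10$, $m=K-1$, and
$$\Lambda=\log K,\qquad J=\Big\lfloor\frac{\log K}{2\log\log K}\Big\rfloor,\qquad L'=L+\log J.$$
For $1\le j\le J$, put
$$p_j=\frac{\Lambda^j}{\sum_{l=1}^J\Lambda^l},\qquad g_j^2=\frac{2LmJp_j}{1-2\varepsilon},\qquad r_j=\frac{2(1-\varepsilon)L'}{g_j^2},$$
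and let $r_{J+1}=r_J/\Lambda$. Since $\Lambda^J\le\sqrt K$, we have $g_1^2\ge L\sqrt K$ and $r_1=o(L'/L)$. Also $L'/L=(1-o(1))(1+\gamma)$.

**Step 1: a test for known gaps.** Let $I$ be a set of challengers, and let numbers $G_i\ge g_1$ satisfy $2L\sum_{i\in I}G_i^{-2}\le1-\varepsilon$. We construct a test of duration $1-\eta$ with two properties:

- It rejects with probability at most $\alpha/2$ if $\mu_i\ge\mu_1$ for some $i\in I$.
- It fails with probability at most $2e^{-cL\sqrt K}$ if $\Delta_i\ge\sigma_iG_i$ for all $i\in I$, where $c=c(\varepsilon,B)>0$.

Observe arm 1 for time $\eta$, and let $\ell$ be its sample mean minus $\eta g_1\sigma_{\min}$. Each of the events $\ell>\mu_1$ and $\ell<\mu_1-2\eta g_1\sigma_{\min}$ has probability at most $e^{-\eta^3g_1^2/(2B^2)}$, which is at most $\alpha/4$ for large $K$. Then observe each $i\in I$ until
$$\frac{\ell s-X_i(s)}{\sigma_i}-\frac{G_is}2\quad\text{reaches}\quad\frac{\log(4/\alpha)}{G_i}.$$
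Reject if these hitting times $\tau_i$ sum to at most $1-2\eta$.

If $\mu_i\ge\ell$, the drift is at most $-G_i/2$, so the threshold is ever reached with probability at most $\alpha/4$. This proves the first property.

For the second, condition on a value $\ell\ge\mu_1-2\eta g_1\sigma_{\min}$. The drift is then at least $v_i=(1-4\eta)G_i/2$. Take $\theta=\eta g_1^2/32\le\eta v_i^2/2$, so that $v_i-\sqrt{v_i^2-2\theta}\le\theta/((1-\eta)v_i)$. By (5),
$$\log\mathbb Ee^{\theta\sum_i\tau_i}\le\theta\,\frac{2\log(4/\alpha)\sum_iG_i^{-2}}{(1-\eta)(1-4\eta)}\le\theta(1-3\eta)$$
for small $\alpha$. Hence $\sum_i\tau_i>1-2\eta$ has conditional probability at most $e^{-\theta\eta}$. This proves the second property.

**Step 2: a random instance and a stopped strategy.** Let $\pi$ match budget $T$ with duration $S=U(T)/(T-K)$. Put
$$Z=\sum_{i\ge2}\min(N_i,r_1),\qquad M=(1-5\varepsilon)L'/L .$$
Let $\pi'$ follow $\pi$, except that it halts and rejects just before any round that would make $Z>M$.

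Draw $G_2,\dots,G_K$ independently with $\mathbb P(G_i=g_j)=p_j$. Run $\pi'$ on the instance $\mu_1=0$, $\mu_i=-\sigma_iG_i$. Some challenger $a$ satisfies $\mathbb E\min(N_a,r_1)\le M/m$. Fix this $a$. Let $\mathbb P_j$ be the joint law with $G_a=g_j$, and $\mathbb P_0$ the joint law with $G_a=0$. The other $G_i$ remain random.

We have $\sum_jp_jr_j\mathbb P_j(N_a>r_j)\le M/m$ and $p_jr_j=(1-\varepsilon)(1-2\varepsilon)L'/(LmJ)$. Therefore
$$\frac1J\sum_{j=1}^J\mathbb P_j(N_a>r_j)\le\frac{1-5\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\le1-2\varepsilon .$$
It follows that
$$\mathbb P_j(N_a\le r_j)\ge\varepsilon\quad\text{for at least }\varepsilon J\text{ indices }j.\tag{6}$$

Call $G_{-a}$ *good* if $2L\sum_{i\ne1,a}G_i^{-2}\le1-\varepsilon-2/\sqrt K$. The summands $2LG_i^{-2}$ are independent and lie in $[0,2/\sqrt K]$, and their means add up to at most $1-2\varepsilon$. By Chebyshev's inequality, $G_{-a}$ is good with probability $1-o(1)$.

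For good $G_{-a}$ and any $G_a=g_j$, Step 1 with $I=\{2,\dots,K\}$ gives $\beta^*_T=o(1)$. Thus $\pi$ rejects with probability $1-o(1)$, and so does $\pi'$. The event
$$A=\{\pi'\text{ rejects and }G_{-a}\text{ is good}\}$$
therefore has $\mathbb P_j(A)=1-o(1)$, uniformly in $j\ge1$.

**Step 3: $\mathbb P_0(A)>2\alpha$.** Lemma 5.1 applies to $\mathbb P_0$ and $\mathbb P_j$, by treating $G_{-a}$ and the outcomes of the other arms as auxiliary randomness.

Suppose that $\mathbb P_0(A)\le2\alpha$. Since $r_{j+1}g_j^2\le2L'/\Lambda=o(L)$,
$$\mathbb P_j(A,\ N_a\le r_{j+1})\le\Phi\big(\Phi^{-1}(2\alpha)+\sqrt{2L'/\Lambda}\big)=o(1).$$
For the indices in (6), the events $E_j=A\cap\{r_{j+1}<N_a\le r_j\}$ thus have $\mathbb P_j(E_j)\ge\varepsilon/2$. Lemma 5.1 in the other direction gives, for large $L'$,
$$\mathbb P_0(E_j)\ge\Phi\big(\Phi^{-1}(\varepsilon/2)-\sqrt{2(1-\varepsilon)L'}\big)\ge e^{-(1-\varepsilon/2)L'}.$$
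The $E_j$ are disjoint, so $\mathbb P_0(A)\ge\varepsilon Je^{-(1-\varepsilon/2)L'}=\varepsilon\alpha e^{\varepsilon L'/2}>2\alpha$. This is a contradiction.

**Step 4: an instance on which $\pi$ has little time left.** By Step 3, some good $G_{-a}$ defines a null instance $\lambda$, with $\lambda_1=\lambda_a=0$, under which $\pi'$ rejects with probability above $2\alpha$. Since $\pi$ has level $\alpha$, the event
$$F=\{\pi\text{ does not reject and its final }Z\text{ exceeds }M\}$$
has $\mathbb P_\lambda(F)>\alpha$. On $F$, we have $N_1+N_a\le S-M+r_1$.

Let $\delta^2=LK^{1/4}$. Let $\mu$ agree with $\lambda$, except that $\mu_1=\sigma_1\delta$ and $\mu_a=-\sigma_a\delta$. Lemma 5.1 gives
$$\beta^\pi(\mu)\ge\Phi\big(-\sqrt{2L}-\delta\sqrt{S-M+r_1}\big).\tag{7}$$

**Step 5: a strategy tuned to $\mu$.** Observe arms $1$ and $a$ in proportions $\sigma_1:\sigma_a$ for total time $s$. The difference of their sample means, divided by $\sigma_1+\sigma_a$, has variance $1/s$. Let $D_1$ be this statistic for $s=\eta$, and put $y^2=2\log(2/\alpha)/\eta$.

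- If $D_1\ge y$, run the test of Step 1 on fresh data with $I=[K]\setminus\{1,a\}$.
- If $D_1<y$, compute a fresh statistic $D_2$ with $s=1-\eta$, and reject if $D_2\ge3y$.

The duration is at most $1$. Under any null, the first branch rejects with probability at most $\alpha/2$. This follows from the choice of $y$ if arm $a$ is at least as good as arm 1, and from Step 1 otherwise.

Rejection in the second branch requires $D_2-D_1>2y$. Under any means, this difference is centered Gaussian with variance at most $2/\eta$, so this also has probability at most $\alpha/2$. The strategy therefore has level $\alpha$.

Under $\mu$, the statistic $D_2$ has mean $\delta$. Hence
$$\beta_T^*(\mu)\le e^{-(1-\eta)(\delta-3y)^2/2}+2e^{-cL\sqrt K}=e^{-(1-\eta-o(1))\delta^2/2}.$$
Since $\pi$ matches budget $T$ and $L=o(\delta^2)$, comparison with (7) gives $S-M+r_1\ge1-\eta-o(1)$. Thus
$$S\ge(1-5\varepsilon-o(1))(1+\gamma)+1-\eta-o(1)\ge(1-6\varepsilon)(2+\gamma).\qquad∎$$

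## D Proofs for Section 6

**The set $D$ is closed and convex.** The function $\Psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so $D$ is closed. Let $E(w)=\{e:\|e\|_w<\zeta\}$. Then $x\in D$ if and only if $x+E(w)\subset\mathcal C$ for some $w\in\mathcal W$. Since $\mathcal C$ is convex, it suffices to show that
$$E(\theta w+(1-\theta)w')\subset\theta E(w)+(1-\theta)E(w')\qquad(0<\theta<1).$$
Given $e$ in the left side, put
$$c_a=\theta\sqrt{w_a'}+(1-\theta)\sqrt{w_a},\qquad f_a=\frac{e_a\sqrt{w'_a}}{c_a},\qquad f'_a=\frac{e_a\sqrt{w_a}}{c_a},$$
with $f_a=f'_a=e_a$ if $c_a=0$. Then $e=\theta f+(1-\theta)f'$. If $w_aw_a'>0$, the power mean inequality gives
$$w_af_a^2=w_a'f_a'^2=e_a^2\big(\theta w_a^{-1/2}+(1-\theta)w_a'^{-1/2}\big)^{-2}\le e_a^2\big(\theta w_a+(1-\theta)w'_a\big).$$
Otherwise $w_af_a^2=w_a'f_a'^2=0$. Hence $f\in E(w)$ and $f'\in E(w')$.

The strategy's choices can be made measurably. Take $g$ from the Euclidean projection onto $D$, or arbitrarily if $D$ is empty. Take $w$ to be a measurable maximizer of the upper semicontinuous function $\psi$.

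**Proof of Proposition 6.1.** At most $\lfloor(T_1+T_2)/h\rfloor$ blocks are exhausted, so at most $k$ are drawn. This gives the duration.

Under any mean vector $\nu$, the standardized errors of the blocks, in the order drawn, are independent standard normals. Pad this list to length $k$, and let $R$ be its Euclidean norm. Gaussian concentration gives $\mathbb P(R\ge\sqrt k+y)\le e^{-y^2/2}$ for $y\ge0$. Each block is used for at most its length, so
$$\int\|x-\nu\|_w^2\,ds\le R^2,$$
where the integral runs over the time of both clocks.

If $\nu\notin\mathcal C$, the integrand is at least $\zeta^2$ while clock 1 runs. Rejection then forces $R\ge\zeta\sqrt{T_1}=\sqrt k+\sqrt{2L}$. This proves the level.

Now let $\nu=\mu$, and suppose that clock 2 is running. The point with coordinates $\mu_a-\delta\sigma_a\operatorname{sign}(g_a)$ lies in $D$. Therefore
$$\delta\le g\cdot(\mu-x)\le\sum_aw_a\frac{|\mu_a-x_a|}{\sigma_a}\le\|x-\mu\|_w .$$
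Failure forces $R\ge\delta\sqrt{T_2}$, which gives the stated bound.

For the last claim, uniform weights give $\Psi\ge d/\sqrt K$, and $d$ is $1$-Lipschitz for $\|\cdot\|_\infty$. ∎

**Proof of Theorem 6.2.** Let $T$ rounds be one unit of time. Take $T_1=(1+\varepsilon)^2$, $T_2=1$ and $h=\varepsilon/K$. The duration is at most $2+4\varepsilon$, and $k\le6K/\varepsilon$. The assumption on $L$ gives
$$z_0-\zeta-\sqrt k\ge\frac\varepsilon2\sqrt{2L}-2-2\sqrt k\ge3 .$$
Let $\beta^*_T(\mu)=\Phi(-b)$ with $b\ge0$. By Theorem 4.1 and the Lipschitz property of $\Psi$, Proposition 6.1 applies with $\delta=b+z_0-\zeta$. The failure probability is at most $e^{-(b+3)^2/2}$, which is at most $\Phi(-b)$ by (4). ∎

**Proof of Theorem 6.3.** *Part 1.* Under any $\lambda\notin\mathcal C$, non-rejection has probability at least $1/2$. Lemma 5.1 gives $\beta^{\pi_T}(\mu)\ge\Phi(-\sqrt T\|\mu-\lambda\|_\infty)$. Optimize over $\lambda$.

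*Part 2.* Measure time in rounds. Take
$$h=\sqrt T,\qquad T_1=\sqrt{T(L+\sqrt T)},\qquad T_2=T-T_1-Kh-K.$$
Then $k=O(\sqrt T)$, $\zeta\to0$ and $T_2/T\to1$. Apply Proposition 6.1 with $\delta=d(\mu)-\sqrt K\zeta$.

*Part 3.* For any $\mu\in\mathcal C$, the open $\|\cdot\|_\infty$-ball of radius $d(\mu)$ around $\mu$ is a convex subset of $\mathcal C$. A level-$\alpha_T$ strategy for this ball also has level $\alpha_T$ for $\mathcal C$. Parts 1 and 2 therefore give $\lim_T-\frac1T\log\beta_T^*(\mu)=d(\mu)^2/2$.

Assume that $\mathcal C+\mathbb R_+^K\subset\mathcal C$ and that $(\pi_T)$ attains this exponent everywhere. Fix $\lambda\notin\mathcal C$. For each $T$, some count vector $n_T$ has
$$\mathbb P_\lambda(\text{no rejection},\ N=n_T)\ge\tfrac12(T+1)^{-K}.$$
Along a subsequence, $n_T/T$ converges to a vector dominated by some $w\in\mathcal W$. By Lemma 5.1, along this subsequence and for every $\mu\in\mathcal C$,
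$$\beta^{\pi_T}(\mu)\ge\Phi\big(-\sqrt T(\|\mu-\lambda\|_w+o(1))\big).$$
Hence $d(\mu)\le\|\mu-\lambda\|_w$ on $\mathcal C$.

Let $\sigma=(\sigma_a)_{a\in[K]}$. One-sidedness gives $d(\mu+s\sigma)\ge d(\mu)+s$ for $s\ge0$. Therefore
$$0<d(\mu)\le\lim_{s\to\infty}\big(\|\mu+s\sigma-\lambda\|_w-s\big)=\sum_aw_a\frac{\mu_a-\lambda_a}{\sigma_a}.$$
Every $\lambda\notin\mathcal C$ thus lies outside an open half-space containing $\mathcal C$. So $\mathcal C$ is an intersection of half-spaces and is convex. ∎

## E Proof of Theorem 4.5

Let $T-K$ rounds be one unit of time. Fix $x\in\mathcal C$ with $\Psi(x)=1$, and define the imbalance
$$I(n)=\sum_{a\ge2}\frac{n_a}{\sigma_a}-\frac{n_1}{\sigma_1}.$$
Any maximizer $w\in\mathcal W$ of $\psi(x,\cdot)$ has positive entries and minimizes total time subject to $\psi(x,\cdot)\ge1$. It therefore satisfies (3). Since $K\ge3$, this gives $I(w)>0$.

By continuity and compactness, there is $\eta\in(0,1/2)$ such that $\psi(x,n)\le1-2\eta$ on
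$$\mathcal S_0=\Big\{n\ge0:\ \sum_an_a\le1+\eta,\ I(n)\le\eta\Big\}.$$
The same bound holds on the compact convex set $\mathcal S$ of nonnegative vectors dominated by a point of $\mathcal S_0$.

Let $\pi$ match budget $T$ with duration $S$. We may assume that $S\le1+\eta$. Put $x'=(1+\eta)\sqrt{2L}\,x$. Consider the static allocation $w$, rejecting when all $K-1$ pairwise $z$-statistics exceed $\sqrt{2L}$. It has level $\alpha$ and fails under $x'$ with probability at most $Ke^{-\eta^2L}$. For small $\alpha$, the strategy $\pi$ therefore rejects under $x'$ with probability at least $1/2$.

Let $\pi'$ follow $\pi$, but halt and reject just before its counts would leave $\mathcal S$. For small $\alpha$,
$$\max_{n\in\mathcal S}\psi(x',n)\le(1+\eta)(1-2\eta)\sqrt{2L}<\sqrt{2\log(1/(2\alpha))}-2 .$$
By Lemma 5.2, $\pi'$ does not have level $2\alpha$. Hence, under some $\lambda\notin\mathcal C$, the event
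$$F=\{\pi\text{ does not reject and }I(N)>\eta\}$$
has probability above $\alpha$.

Put $c'=\frac\eta2\min_{a\in[K]}\sigma_a^2$ and $e=(\sigma_1,-\sigma_2,\dots,-\sigma_K)+c'\mathbf 1$. Then $d(e)=1$. On $F$,
$$\|e\|_N^2=\sum_aN_a-2c'I(N)+c'^2\sum_a\frac{N_a}{\sigma_a^2}\le S-c'\eta .$$
Let $\delta\to\infty$ with everything else fixed. Lemma 5.1 gives
$$-\log\beta^\pi(\delta e)\le(S-c'\eta+o(1))\,\delta^2/2 .$$
Proposition 6.1, with $T_1$ and $h$ arbitrarily small and $T_2=1-T_1-Kh$, gives
$$-\log\beta_T^*(\delta e)\ge(1-o(1))\,\delta^2/2 .$$
Since $\pi$ matches budget $T$, we get $S\ge1+c'\eta$. The theorem holds with $c=\min(\eta,c'\eta)$. ∎
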